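# A Sharp Factor-of-Two Limit for Clegg Integrator Loops That Reset Twice per Cycle over a Wide Band

Claude

*Autonomous unpublished manuscript*

## Abstract

Closed-loop describing function methods for reset control assume two resets per cycle of a sinusoidal reference, and designs aim to keep this property over a wide band. This paper determines what the property costs. We consider half-wave symmetric periodic responses of loops that have a stable base-linear system and one reset state, a generalized Clegg integrator of the error. First, if the zero-crossing law gives a two-reset response at frequency $\omega/3$, then a two-reset response at $\omega$ has more than half the mean absolute error of the base-linear system. For non-positive reset values, the bound at $\omega$ also holds for every reset law and every half-wave symmetric reference. Second, both the factor two and the frequency ratio three are sharp. Among loops with locally stable two-reset responses throughout $[\omega/\rho,\omega]$, the supremum of the improvement factor at $\omega$ is infinite for $1\le\rho<3$ and exactly two for every finite $\rho\ge3$. Bounds are also given for the RMS and peak errors and, without a claim of sharpness, for first-order reset elements.

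## 1. Introduction

The purpose of this paper is to determine how much a reset controller can gain over its linear counterpart while resetting only twice per cycle. Reset control began with the Clegg integrator (CI) [1], whose state is cleared when its input crosses zero. Later elements include the First-order Reset Element (FORE) [2] and the Constant in gain Lead in phase (CgLp) element [3]. A common benchmark is the base-linear system (BLS), which is the same loop with the resets switched off. For example, resets can lower the $\mathcal L_2$ gain below that of the BLS [4].

Frequency-domain design of these controllers uses describing functions [5] and their higher-order versions [6]. Zhang, Kaczmarek and HosseinNia [7] split the response into a base-linear part and a pulse-driven part, and from this they derived closed-loop higher-order sensitivity functions. A related impulsive model appears in [8], and an extension of [7] in [9]. The analysis in [7] is restricted to *two-reset systems*. Its authors argue that wide-band two-reset behaviour is feasible, and they recommend avoiding additional resets at all frequencies.

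Existing work on this restriction examines a given loop. Periodic responses and their local stability are studied in [10], and exact steady-state equations are given in [11]. A test for multiple resets is proposed in [12], under the approximation that the loop follows its BLS until the first reset of a cycle. To our knowledge, no earlier result bounds the performance of the two-reset class over all plants and all linear controller parts.

This paper gives such a bound. Section 2 states the model and the problem. Sections 3 and 4 contain the main results, which concern half-wave symmetric responses of loops with a stable BLS:

1. Theorem 1 shows that a two-reset response at $\omega/n$, for one odd $n\ge3$, forces a small-gain inequality at $\omega$. The reset state may be a CI or a FORE.
2. Theorem 2 turns this inequality into a lower bound on the error. For a CI with two resets per cycle, the mean absolute error improves by less than a factor of two. Corollary 2 treats the RMS and peak errors.
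3. Theorem 3 gives the exact supremum of the improvement at the upper edge of a band of locally stable two-reset responses. It covers CI loops for every band ratio and every reset value.

Sections 5 and 6 construct the loops that establish sharpness, and Section 7 concludes. The proofs are in the appendices. None uses a describing function approximation.

## 2. Background and Problem Statement

### 2.1. The Reset Control System

Consider a single-input single-output loop with reference $r$, error $e$ and state $\xi$:

$$
\begin{cases}
\dot\xi=A\xi+Br, & \text{between resets},\\
\xi(t^+)=\big(I-(1-\gamma)\ell\ell^\top\big)\xi(t^-), & \text{at a reset},\\
e=r-C\xi .
\end{cases}\tag{1}
$$

Here $\ell$ is the first unit vector, $x=\ell^\top\xi$ is the reset state, and $\gamma\in(-1,1)$ is the reset value.

**Assumption 1.** The matrix $A$ is Hurwitz, $C\ell=0$, and the first state equation is $\dot x=-\omega_rx+e$ with $\omega_r\ge0$.

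The condition $C\ell=0$ holds for strictly proper plants. We call the loop a *CI loop* if $\omega_r=0$. This case includes PI+CI controllers and the proportional CI with PID (PCI-PID) of [7]. The case $\omega_r>0$ includes the FORE and the first-order CgLp. The order of the loop is unrestricted.

Define

$$
G(s)=C(sI-A)^{-1}\ell,\qquad g(t)=C\exp(At)\ell,\qquad \kappa=\frac{1-\gamma}{1+\gamma}.
$$

A *series CI loop* consists of a CI followed by a linear block $\mathcal P_\alpha$, under unity feedback. In such a loop, $G$ is the base-linear complementary sensitivity.

### 2.2. Periodic Responses and the Pulse-based Model

For a frequency $\omega>0$, write

$$
T=\pi/\omega,\qquad q=\exp(-\omega_rT),\qquad \|w\|=\int_0^T|w(t)|\,dt .
$$

A *response at $\omega$* is a solution of (1) with piecewise continuous $r$ such that $r(t+T)=-r(t)$ and $\xi(t+T)=-\xi(t)$. Its reset instants form a $T$-periodic set with finitely many points in $[0,T)$, and they may be generated by any law. The symmetry means that only odd harmonics occur, as in [6, 7, 9]. The steady-state error of the BLS under the same reference is denoted by $e_{bl}$.

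A *two-reset response* is a response in which $r$ is a nonzero sinusoid of frequency $\omega$, there is one reset per half period, and $e$ vanishes exactly at the reset instants. It therefore obeys the zero-crossing law. It is called *stable* if the one-sided slopes of $e$ at its zeros are nonzero and it gives a locally exponentially stable fixed point of the period map under that law.

Let $g_T$ be given by

$$
g_T(t)=\sum_{i\ge0}(-1)^ig(t+iT)\quad(0\le t<T),\qquad g_T(t+T)=-g_T(t).
$$

This function is continuous because $g(0)=0$. The following lemma states the pulse decomposition of [7, 8] in the form needed here.

**Lemma 1** (The pulse-based model). Under Assumption 1, consider a response at $\omega$ in which $x$ jumps by $J_i$ at the reset instants $t_i\in[0,T)$. Then

$$
e(t)=e_{bl}(t)-\sum_iJ_i\,g_T(t-t_i),\qquad \sum_i|J_i|\le\frac{1-\gamma}{1-|\gamma|}\,\|e\|.\tag{2}
$$

If the only reset in $[0,T)$ is at $t=0$, its jump is

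$$
J=\frac{1-\gamma}{1+\gamma q}\int_0^T\exp\big(-\omega_r(T-t)\big)\,e(t)\,dt.\tag{3}
$$

*Proof.* See Appendix A.

### 2.3. Problem Statement

The *improvement factor* of a two-reset response is $\mathcal I(\omega)=\|e_{bl}\|/\|e\|$. Fix $\gamma$ and a band ratio $\rho\ge1$. Let $\Lambda(\rho)$ be the supremum of $\mathcal I(\omega_0)$ over all CI loops that satisfy Assumption 1 and have a stable two-reset response at every $\omega\in[\omega_0/\rho,\omega_0]$. By time scaling, we may take $\omega_0=1$. The problem is to determine $\Lambda(\rho)$.

## 3. The Lower Bound on the Steady-state Error

Cut one half-wave of a two-reset response at $\omega/3$ into three equal pieces, and add the pieces with alternating signs. The base-linear sinusoid cancels, and what remains is the pulse response that governs the loop at $\omega$. The half-wave has one sign, so its area also fixes the size of the reset. These two facts give the following inequality.

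**Theorem 1** (The small-gain property of two-reset systems). Let Assumption 1 hold, and suppose that the loop has a two-reset response at $\omega/n$ for some odd $n\ge3$. Then, with $T=\pi/\omega$ and $q=\exp(-\omega_rT)$,

$$
|G(j\omega)|\le\|g_T\|<\frac{q^{-n}+\gamma}{1-\gamma}.\tag{4}
$$

For a CI loop, the right-hand side equals $1/\kappa$.

*Proof.* See Appendix B.

The contrapositive is a test that needs only one point of the frequency response.

**Corollary 1.** If a CI loop satisfies Assumption 1 and $|G(j\omega)|\ge1/\kappa$, then it has no two-reset response at any of $\omega/3,\ \omega/5,\ \omega/7,\dots$

For a series CI loop with $\gamma=0$, the test applies wherever the base-linear complementary sensitivity is at or above 0 dB.

**Theorem 2** (The lower bound on the error). Under the hypotheses of Theorem 1, every response at $\omega$ with $e_{bl}\not\equiv0$ satisfies

$$
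\|e-e_{bl}\|<K\|e\|,\qquad\text{and hence}\qquad \|e\|>\frac{\|e_{bl}\|}{1+K},\tag{5}
$$

where

$$
K=\begin{cases}
(q^{-n}+\gamma)/(1+\gamma q), & \text{for one reset per half period},\\
(q^{-n}+\gamma)/(1-|\gamma|), & \text{for any number of resets}.
\end{cases}
$$

In particular, a CI loop has $K=1$ and

$$
\|e\|>\tfrac12\|e_{bl}\|\tag{6}
$$

if the response has one reset per half period, or if $\gamma\le0$.

*Proof.* See Appendix C.

The hypothesis concerns a single sinusoid at $\omega/n$. The conclusion allows any half-wave symmetric reference at $\omega$, such as a triangular scan, and any timing of the resets. Neither response has to be stable.

To treat other norms, define $c_*\in(0,1)$ by

$$
\int_0^\pi\min(\sin\theta,c_*)\,d\theta=1 .
$$

Thus $c_*=\sin\theta_*$, where $2(1-\cos\theta_*)+(\pi-2\theta_*)\sin\theta_*=1$. Numerically, $\theta_*\approx0.3683$ and $c_*\approx0.3600$.

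**Corollary 2** (The RMS and peak errors). In a case of Theorem 2 with $K=1$, let $r$ be a sinusoid of frequency $\omega$. Then, for $1\le p\le\infty$,

$$
\frac{\|e\|_{L^p(0,T)}}{\|e_{bl}\|_{L^p(0,T)}}>\frac{\|\min(\sin,c_*)\|_{L^p(0,\pi)}}{\|\sin\|_{L^p(0,\pi)}}.\tag{7}
$$

The right-hand side is approximately $0.468$ for $p=2$ and equals $c_*$ for $p=\infty$.

*Proof.* See Appendix D.

**Remark 1.** The Two-Reset Control System of [7] obtains two resets by filtering the trigger, so its error may change sign between resets. For a CI loop, let $\tilde e$ be the error of such a response to a sinusoid at $\omega/n$. Suppose that $\chi=|\int\tilde e\,|/\int|\tilde e|$, taken over one reset interval, is positive. The same proofs give $\kappa\|g_T\|\le1/\chi$. Hence $\|e_{bl}\|\le(1+1/\chi)\|e\|$ for every response at $\omega$ with one reset per half period. A filtered trigger can therefore exceed the factor two only if the error at $\omega/n$ has lobes of both signs between consecutive resets.

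## 4. The Sharpness of the Lower Bound

**Theorem 3** (The best improvement over a two-reset band). For every $\gamma\in(-1,1)$,

$$
\Lambda(\rho)=\begin{cases}\infty, & 1\le\rho<3,\\ 2, & 3\le\rho<\infty.\end{cases}
$$

The values are unchanged if only series CI loops are allowed. For $\rho\ge3$, the supremum is not attained.

*Proof.* For $\rho\ge3$ the band contains $\omega_0/3$, so (6) gives $\mathcal I(\omega_0)<2$. Propositions 1 and 2 below supply the matching series CI loops. ∎

The rest of this section prepares the constructions. Let $G$ be real, rational and stable, with relative degree at least two and $G(0)=1$. Then $G$ is realized by the series CI loop with

$$
\mathcal P_\alpha=\frac{sG}{1-G}.\tag{8}
$$

Indeed, write $G=N_1/N_2$ in lowest terms and $N_2-N_1=sN_3$. Then $\mathcal P_\alpha=N_1/N_3$ is strictly proper, and the closed-loop characteristic polynomial is $N_2$.

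Define

$$
\begin{gathered}
a_T=\kappa g_T(0),\qquad b_T=\frac\omega2\Big(1+\kappa\int_0^Tg_T\Big),\\
f_T(t)=a_T\cos\omega t+b_T\sin\omega t-\kappa g_T(t).
\end{gathered}\tag{9}
$$

Then $f_T(0)=f_T(T)=0$ and $\int_0^Tf_T=1$. By Lemma 1, every two-reset error of a CI loop equals $f_T$ up to scaling and a time shift.

Put $v_T=-f_T'(T^-)$ and $h(t)=1-\int_0^tg$. For a function $w$, write $\widehat w(\zeta)=\sum_{i\ge1}w(iT)\zeta^i$, and let

$$
D_T(\zeta)=\big(1+(1-\gamma)\widehat h\big)\big(v_T+\kappa\widehat{g'}\big)+(1-\gamma)\kappa\,\widehat g^{\,2}.\tag{10}
$$

The next lemma expresses the usual periodic-orbit analysis [10, 11] in terms of $g$. Its matrix $\Sigma$ is the classical saltation matrix [13].

**Lemma 2** (Existence and stability). Consider a series CI loop under Assumption 1. Suppose that, for some $c>0$,

$$
f_T(t)\ge c\sin\omega t\ \text{ on }[0,T],\qquad b_T\ne0,\qquad G(j\omega)\ne1.\tag{11}
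$$

Then the loop has a two-reset response with $e=f_T$, $e_{bl}=a_T\cos\omega t+b_T\sin\omega t$, and

$$
\mathcal I(\omega)=\frac2\omega\sqrt{a_T^2+b_T^2}.\tag{12}
$$

This response is stable if $\Sigma\exp(AT)$ has spectral radius below one, where

$$
\Sigma=I-(1-\gamma)\ell\ell^\top-\frac{\kappa}{v_T}A\ell C.
$$

The spectral condition holds if and only if $D_T$ has no zero in $|\zeta|\le1$.

*Proof.* See Appendix E.

It is easier to design a compactly supported impulse response than a rational transfer function. The following lemma converts such a design into a finite-order loop.

**Lemma 3** (Finite-order realization). Let $g_0\in C^1[0,\infty)$ have compact support, with $g_0(0)=0$ and $\int_0^\infty g_0<1$. Form its Laplace transform $G_0$ and the quantities (9) and (10). The function $(1-\zeta)D_T(\zeta)$ is then a polynomial.

Let $\Theta\subset(0,\infty)$ be compact. Suppose that, for all $T\in\Theta$, condition (11) holds with a common $c$ and this polynomial has no zero in $|\zeta|\le1$. Then some series CI loop satisfying Assumption 1 has a stable two-reset response at $\pi/T$ for every $T\in\Theta$. Its $a_T$, $b_T$, $f_T$ and $G(j\pi/T)$ can be made arbitrarily close to those of $g_0$, uniformly on $\Theta$.

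*Proof.* See Appendix F.

## 5. Case Study 1: A Resonant Loop for Band Ratios below Three

If $\rho<3$, no frequency $\omega\ge1/\rho$ has a higher odd harmonic near $1$. A narrow resonance at $1$ is then excited only through the first harmonic. For $M>0$ and small $\varepsilon>0$, take

$$
G(s)=\frac{M\varepsilon}{s^2+\varepsilon s+1}+\frac{(1-M\varepsilon)\varepsilon^2}{(s+\varepsilon)^2}.\tag{13}
$$

**Proposition 1** (Unbounded improvement). Fix $\gamma\in(-1,1)$, $\rho\in[1,3)$ and $M>0$. For all sufficiently small $\varepsilon$, the fourth-order loop given by (8) and (13) has a stable two-reset response at every $\omega\ge1/\rho$, and

$$
\mathcal I(1)\ge1+\frac{4\kappa M}{\pi}-O(\varepsilon).
$$

The loop also satisfies the $H_\beta$ condition assumed in [7].

*Proof.* See Appendix G.

Here the resets damp a resonance of the BLS. If $\kappa M\ge1$, Corollary 1 shows that the same loop has no two-reset response at $\omega=1/3$.

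## 6. Case Study 2: Delayed-Pulse Loops for Wide Bands

### 6.1. The Factor Two

For small $\eta>0$, choose a non-negative $\psi\in C^1[0,\infty)$ with $\psi(0)=0$ and

$$
\psi(t)\ge(-\cos t)_+\ \text{ on }[0,\pi],\qquad \int_0^\pi\psi\le1+\eta,\qquad \psi(t)=\Big(1-\frac{t-\pi}{\eta}\Big)_+^2\ \text{ for }t\ge\pi,\tag{14}
$$

where $w_+=\max(w,0)$. To obtain such a function, round the corner of $(-\cos t)_+$ at $\pi/2$ from above. Then add a thin non-negative bump that ends at $\pi$ with value $0$ and slope $-2/\eta$. For $\sigma\in(0,1)$, set

$$
g_0=-\sigma\psi/\kappa.\tag{15}
$$

**Proposition 2** (Improvement approaching two). Fix $\gamma\in(-1,1)$, a finite $\rho\ge3$ and $\sigma\in(0,1)$. For all sufficiently small $\eta$, the function (15) satisfies the hypotheses of Lemma 3 on $\Theta=[\pi,\rho\pi]$, with $a_\pi=\sigma$. Hence there are series CI loops with stable two-reset responses throughout $[1/\rho,1]$ and with $\mathcal I(1)$ arbitrarily close to $2$.

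*Proof.* See Appendix H.

At $\omega=1$, as $\eta\to0$ and $\sigma\to1$, the base-linear error tends to $\cos t$ and the reset error tends to $(\cos t)_+$ in $L^1(0,\pi)$. The resets remove half of each half-wave.

### 6.2. The RMS and Peak Constants

A pulse placed in the second half period gives the clipped sinusoid of Corollary 2.

**Proposition 3** (Sharpness of Corollary 2). Let $\gamma\in(-1,0]$ and $1\le p\le\infty$. There are series CI loops with stable two-reset responses at $\omega=1/3$ and $\omega=1$ for which the two sides of (7), at $\omega=1$, are arbitrarily close.

*Proof.* See Appendix I.

This proposition makes no claim about the frequencies between $1/3$ and $1$.

### 6.3. Discussion: The Meaning of the Bounds for Reset Systems Design

Suppose that a CI loop has a two-reset response at every frequency from $\omega_l$ upward. Switching off its resets gives a linear controller whose mean absolute error is less than twice as large at every frequency from $3\omega_l$ upward. An improvement by a factor of two or more within the two-reset band is therefore confined to $[\omega_l,3\omega_l)$. Proposition 1 shows that it can be arbitrarily large there.

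The loops of Proposition 2 establish the constant and are not design recommendations. They may have high order, and (12) gives $\mathcal I(1/3)\approx1-\sigma$, so the resets amplify the error at that frequency. Their stability is local. We do not claim that they satisfy the $H_\beta$ condition or that they have two-reset responses above $\omega=1$.

## 7. Conclusion

Keeping two resets per cycle over a wide band limits what the resets can achieve. For half-wave symmetric responses of a CI loop with a stable BLS, a two-reset band of ratio three restricts the improvement in mean absolute error at its upper edge to less than two. No wider finite band lowers this constant, and no narrower band gives any bound.

Two questions remain open. For a FORE with $\gamma=0$, Theorem 2 bounds the improvement by $1+\exp(3\pi\omega_r/\omega)$. This is weak unless $\omega_r$ is small relative to $\omega$, and the best constant is unknown. For CI loops, the bound of two still holds if the $H_\beta$ condition or two-reset behaviour at all higher frequencies is also required, but its sharpness in those classes is not settled.

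## Appendix A. Proof for Lemma 1

Subtract the base-linear steady state from $\xi$. The difference is bounded on $\mathbb R$, flows with the Hurwitz matrix $A$, and jumps by $(-1)^kJ_i\ell$ at $t_i+kT$. It is therefore the sum of the free responses to all past jumps. Multiplying by $-C$ gives the identity in (2).

Between consecutive resets,

$$
|x(t_{i+1}^-)|\le|\gamma|\,|x(t_i^-)|+\int_{t_i}^{t_{i+1}}|e|.
$$

Since $|x|$ is $T$-periodic, summing over a half period gives $(1-|\gamma|)\sum_i|x(t_i^-)|\le\|e\|$. The inequality in (2) follows from $|J_i|=(1-\gamma)|x(t_i^-)|$.

For a single reset at $0$, let $X=x(T^-)=-x(0^-)$. Then $x(0^+)=-\gamma X$ and $J=(1-\gamma)X$. Solving the state equation gives

$$
X=-\gamma qX+\int_0^T\exp\big(-\omega_r(T-t)\big)e(t)\,dt,
$$

which proves (3). ∎

## Appendix B. Proof for Theorem 1

Shift time so that the error $\tilde e$ at frequency $\omega/n$ is positive on $(0,nT)$. Lemma 1 gives

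$$
\tilde e=\tilde e_{bl}-\tilde Jg_{nT},\qquad \tilde J\ge\frac{(1-\gamma)q^n}{1+\gamma q^n}\int_0^{nT}\tilde e>0.\tag{B.1}
$$

For $0<t<T$, define $(Fw)(t)=\sum_{i=0}^{n-1}(-1)^iw(t+iT)$. Since $n\ge3$ is odd,

$$
\sum_{i=0}^{n-1}\big(-\exp(j\pi/n)\big)^i=0 .
$$

Thus $F$ annihilates every sinusoid of frequency $\omega/n$, including $\tilde e_{bl}$. Also $(-1)^{i+k}=(-1)^{i+kn}$, so

$$
(Fg_{nT})(t)=\sum_{i=0}^{n-1}\sum_{k\ge0}(-1)^{i+kn}g\big(t+(i+kn)T\big)=g_T(t).
$$

Hence $F\tilde e=-\tilde Jg_T$, and

$$
\tilde J\,\|g_T\|=\|F\tilde e\|<\int_0^{nT}\tilde e .
$$

The inequality is strict because $F\tilde e$ contains nonzero terms of both signs. Combining it with (B.1) proves the second inequality in (4). The first follows from $G(j\omega)=\int_0^Tg_T(t)\exp(-j\omega t)\,dt$. ∎

## Appendix C. Proof for Theorem 2

If $e\equiv0$, then (2) forces all jumps to vanish and $e_{bl}\equiv0$. Hence $\|e\|>0$. Since $|g_T|$ is $T$-periodic, (2) gives

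$$
\|e-e_{bl}\|\le\|g_T\|\sum_i|J_i|.
$$

In general, the sum is bounded by (2). With one reset per half period, (3) bounds it by $(1-\gamma)\|e\|/(1+\gamma q)$. Applying (4) gives the first inequality in (5), and the triangle inequality gives the second. ∎

## Appendix D. Proof for Corollary 2

Shift and rescale so that $e_{bl}=\sin\theta$ on $(0,\pi)$. Put $u=\min(|e|,\sin\theta)$ and $u_*=\min(\sin\theta,c_*)$. Pointwise,

$$
|e-\sin\theta|\ge|e|+\sin\theta-2u .
$$

Integrating and using (5) with $K=1$ gives $\int u>1=\int u_*$. This excludes $\|e\|_{L^\infty}\le c_*$.

For finite $p$, convexity gives

$$
|e|^p-u_*^p\ge u^p-u_*^p\ge p\,u_*^{p-1}(u-u_*)\ge p\,c_*^{p-1}(u-u_*).
$$

The last step holds because $u\le u_*$ wherever $u_*<c_*$. Integration proves (7). ∎

## Appendix E. Proof for Lemma 2

*Existence.* In a series CI loop, $e_{bl}$ is the response of $1-G$ to $r$. By (11), some nonzero sinusoid $r$ gives $e_{bl}=a_T\cos\omega t+b_T\sin\omega t$. Drive the BLS with this reference and impose jumps $(-1)^i\kappa$ of $x$ at the times $iT$. The bounded solution is half-wave symmetric and has error $f_T$.

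Since $\dot x=e$ and $\int_0^Tf_T=1$, we have $-x(0^-)=x(0^-)+\kappa+1$. Thus $x(0^-)=-1/(1+\gamma)$ and $x(0^+)=\gamma x(0^-)$, so the imposed jumps obey the reset law. By (11), they occur exactly at the zeros of $e$. Formula (12) follows from $\|f_T\|=1$.

*Stability.* By (11), both one-sided slopes of $e$ at $0$ are positive, and the left slope is $v_T$. Nearby solutions therefore have exactly one reset near each nominal reset. The period map, started between resets, is $C^1$.

To first order, a perturbation $z$ just before $0$ delays the reset by $\tau=Cz/v_T$. With $R=I-(1-\gamma)\ell\ell^\top$, the perturbation after the reset is

$$
Rz+\big(R\dot\xi(0^-)-\dot\xi(0^+)\big)\tau .
$$

Here $R\dot\xi(0^-)=\dot\xi(0^-)$ because $\dot x(0^-)=e(0)=0$, and $\dot\xi(0^+)-\dot\xi(0^-)=\kappa A\ell$. The perturbation is thus $\Sigma z$. At the next reset, the jump and the slope both change sign, so the same matrix applies. The derivative of the period map is therefore similar to $(\Sigma\exp(AT))^2$.

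Write $\Sigma=I-UV$, where $U$ has columns $\ell$ and $A\ell$, and $V$ has rows $(1-\gamma)\ell^\top$ and $\kappa C/v_T$. Since $\ell^\top A=-C$, we have $\ell^\top\exp(At)\ell=h(t)$. For $|\zeta|\le1$, the matrix determinant lemma gives

$$
\frac{\det(I-\zeta\Sigma\exp(AT))}{\det(I-\zeta\exp(AT))}
=\det\begin{bmatrix}1+(1-\gamma)\widehat h&-(1-\gamma)\widehat g\\ \kappa\widehat g/v_T&1+\kappa\widehat{g'}/v_T\end{bmatrix}
=\frac{D_T(\zeta)}{v_T}.
$$

The denominator on the left is nonzero because $A$ is Hurwitz. ∎

## Appendix F. Proof for Lemma 3

*Step 1: rational approximation.* The function $g_0'(t)\exp(2t)$ is a continuous function of $\exp(-t)\in[0,1]$. Approximate it uniformly by a polynomial in $\exp(-t)$. Multiply by $\exp(-2t)$, integrate from infinity, and subtract a small multiple of $\exp(-2t)$ to restore the value zero at $t=0$. The result is a finite sum $g_1$ of decaying exponentials, arbitrarily close to $g_0$ in the norm $\sup_t\exp(t)(|w(t)|+|w'(t)|)$.

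We have

$$
(1-\zeta)\widehat h(\zeta)=\zeta-\sum_{i\ge1}\zeta^i\int_{(i-1)T}^{iT}g.\tag{F.1}
$$

Hence $(1-\zeta)D_T(\zeta)$ is continuous on $\Theta\times\{|\zeta|\le1\}$, and it depends continuously on $g$ in this norm, uniformly on that set. So do $a_T$, $b_T$, $G(j\pi/T)$ and $f_T\in C^1[0,T]$. A $C^1$-small perturbation that vanishes at $0$ and $T$ is bounded by a small multiple of $\sin\omega t$. Thus (11) and the absence of zeros persist for $g_1$, and $\mu=1-\int_0^\infty g_1>0$.

At $\zeta=1$, the function $(1-\zeta)D_T$ of $g_1$ equals $(1-\gamma)\mu\,(v_T+\kappa\widehat{g_1'}(1))$. Consequently, $v_T+\kappa\widehat{g_1'}$ is bounded away from zero near $\zeta=1$, uniformly on $\Theta$.

*Step 2: the static gain.* Put $g=g_1+\mu\phi$, where $\phi(t)=\varepsilon^2t\exp(-\varepsilon t)$. Then $g(0)=0$ and $G(0)=1$, so (8) realizes $g$. Both $\phi$ and $\phi'$ vanish at infinity and have total variation $O(\varepsilon)$. Their alternating sums are therefore $O(\varepsilon)$. It follows that $a_T$, $b_T$, $v_T$ and $f_T\in C^1[0,T]$ change by $O(\varepsilon)$. The same holds for $G(j\pi/T)$, so (11) persists.

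*Step 3: stability.* Let $y=\zeta\exp(-\varepsilon T)$. Uniformly for $T\in\Theta$ and $|\zeta|\le1$,

$$
\widehat\phi=\frac{\varepsilon^2Ty}{(1-y)^2}=O(1),\qquad \widehat{\phi'}=O(\varepsilon).
$$

Moreover,

$$
\widehat h=\sum_{i\ge1}\zeta^i\int_{iT}^\infty g_1+\frac{\mu y}{1-y}\Big(1+\frac{\varepsilon T}{1-y}\Big).
$$

The sum is bounded. The last term has modulus at least $\mu|y|/|1-y|$, because $\operatorname{Re}\,(1-y)^{-1}>0$.

Choose $\delta>0$ small. For $|1-\zeta|\le\delta$ and small $\varepsilon$, the first factor in (10) is then as large as we wish. The second factor is bounded away from zero, and $\widehat g$ is bounded. Hence $D_T\ne0$ there. On the rest of the disc, $D_T$ converges uniformly as $\varepsilon\to0$ to the function of Step 1, which is bounded away from zero. Lemma 2 completes the proof. ∎

## Appendix G. Proof for Proposition 1

*Existence.* Both terms of (13) have negative imaginary part at $s=j\nu$ for $\nu>0$. In particular, $G(j\omega)\ne1$. Uniformly for $\nu\ge3/\rho>1$,

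$$
G(j\nu)=-g'(0)/\nu^2+O(\varepsilon/\nu^3),\qquad g'(0)=O(\varepsilon).
$$

The Fourier series of $g_T$ is

$$
Tg_T(\theta/\omega)=2\operatorname{Re}\sum_{m\ge1\text{ odd}}G(jm\omega)\exp(jm\theta).
$$

On $[0,\pi]$, we have $\sum_{m\text{ odd}}m^{-2}\cos m\theta=\frac\pi4(\frac\pi2-\theta)$. Hence the terms with $m\ge3$ sum to $O(\varepsilon)$ in $C^1[0,\pi]$, uniformly for $\omega\ge1/\rho$.

The term $m=1$ cancels from $f_T$ in (9). Therefore $Tf_T(\theta/\omega)=\frac\pi2\sin\theta+O(\varepsilon)$ in $C^1[0,\pi]$, with a remainder that vanishes at both ends. Also,

$$
\frac{2b_T}{\omega}=1-\frac{4\kappa}{\pi}\operatorname{Im}G(j\omega)+O(\varepsilon)>0.
$$

This proves (11). Since $\operatorname{Im}G(j)\le-M$, formula (12) gives the bound on $\mathcal I(1)$.

*Stability.* The function $H(s)=\ell^\top(sI-A)^{-1}\ell=(1-G(s))/s$ has degree four, so this realization is minimal. It is stable and satisfies $\operatorname{Re}H(j\nu)=-\operatorname{Im}G(j\nu)/\nu\ge0$. Under these conditions, the positive-real lemma [14, Lemma 6.2] gives $\Pi\succ0$ with

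$$
A^\top\Pi+\Pi A\preceq0,\qquad \Pi\ell=\ell .
$$

Since $\ell^\top(A^\top\Pi+\Pi A)\ell=-2C\ell=0$, the semidefinite matrix annihilates $\ell$. This gives $\Pi A\ell=C^\top$. For $W(z)=z^\top\Pi z$, direct expansion yields

$$
W(\Sigma z)=W(z)-(1-\gamma^2)(\ell^\top z)^2-\frac{\kappa}{v_T^2}\big(2v_T-\kappa g'(0)\big)(Cz)^2 .
$$

Both $v_T$ and $v_T-\kappa g'(0)=f_T'(0^+)$ are positive, so $W(\Sigma z)\le W(z)$.

For $z\ne0$, the function $t\mapsto W(\exp(At)z)$ is analytic, non-increasing and tends to zero. It cannot be constant on $[0,T]$. Thus $\Sigma\exp(AT)$ strictly decreases $W$, and Lemma 2 gives stability.

*The $H_\beta$ condition.* As $\gamma^2<1$, it suffices that $H+\beta G$ be strictly positive real for some real $\beta$. A term $k/(s^2+ds+w^2)$ of (13) contributes

$$
\frac{k\,[d+\beta(w^2-\nu^2)]}{|w^2-\nu^2+jd\nu|^2}
$$

to $\operatorname{Re}(H+\beta G)(j\nu)$. For $\beta=-\varepsilon/2$, both contributions are positive, and their products with $\nu^2$ have positive limits as $\nu\to\infty$. ∎

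## Appendix H. Proof for Proposition 2

Let $\psi$ be any $C^1$ function supported in $[0,2T)$ with $\psi(0)=0$. Put

$$
m_1=\int_0^T\psi,\qquad m_2=\int_T^{2T}\psi,\qquad d=-\sigma\psi'(T).
$$

Substituting (15) into (9), (10) and (F.1) gives

$$
\begin{aligned}
a_T&=\sigma\psi(T),\qquad b_T=\tfrac\omega2(1-\sigma m_1+\sigma m_2),\\
f_T(t)&=b_T\sin\omega t+\sigma\big[\psi(t)-\psi(t+T)+\psi(T)\cos\omega t\big],\\
(1-\zeta)D_T(\zeta)&=Q(\zeta)\big[\omega b_T+d(1+\zeta)\big]+(1+\gamma)a_T^2\zeta^2(1-\zeta),\\
Q(\zeta)&=1-\gamma\zeta+(1+\gamma)\sigma(m_1\zeta+m_2\zeta^2).
\end{aligned}\tag{H.1}
$$

Now take $\psi$ from (14), with $\eta<\pi/2$ and $T\in[\pi,\rho\pi]$. Then $\int g_0<0$, $1\le m_1\le1+2\eta$ and $0\le m_2\le\eta$. For small $\eta$, it follows that $b_T\ge(1-\sigma)/(4\rho)$. Also,

$$
\operatorname{Im}G_0(j\omega)\ge\frac\sigma\kappa\Big(\int_{\pi/2}^\pi(-\cos t)\sin\omega t\,dt-\eta\Big)>0
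$$

for all $\omega\in[1/\rho,1]$ once $\eta$ is small.

*Positivity.* To prove (11), it remains to show that the bracket in the formula for $f_T$ is non-negative. If $\psi(T)=0$, the bracket equals $\psi(t)$. Otherwise $\pi\le T<\pi+\eta$ and $0<\psi(T)\le1$, and there are three ranges.

- For $0\le t\le T/2$, we have $\psi(t+T)\le\psi(T)(1-t/\eta)_+\le\psi(T)(1-2\omega t/\pi)\le\psi(T)\cos\omega t$.
- For $T/2\le t\le\pi$, we have $\psi(t+T)=0$ and $\pi/2\le\omega t\le t$. Hence $\psi(t)\ge-\cos t\ge-\cos\omega t\ge-\psi(T)\cos\omega t$.
- For $\pi\le t\le T$, we have $\psi(t+T)=0$ and $\psi(t)\ge\psi(T)$.

*Absence of zeros.* As $\eta\to0$, the polynomial $Q$ tends to $1+\lambda\zeta$ uniformly in $T$, where $\lambda=(1+\gamma)\sigma-\gamma\in(-1,1)$. For small $\eta$, it is bounded away from zero on the closed unit disc. With $Z(\zeta)=\zeta^2(1-\zeta)/Q(\zeta)$,

$$
\frac{(1-\zeta)D_T(\zeta)}{Q(\zeta)}=\omega b_T+d(1+\zeta)+(1+\gamma)a_T^2Z(\zeta).\tag{H.2}
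$$

The function $Z$ converges uniformly to a continuous function whose value at $-1$ is $2/(1-\lambda)>0$. Hence there are $\delta,L>0$, independent of $T$ and of small $\eta$, such that $|Z|\le L$ on the disc and $\operatorname{Re}Z>0$ where $|1+\zeta|\le\delta$. By (14),

$$
d=2\sigma\sqrt{\psi(T)}/\eta\ge2a_T^2/\eta .
$$

Where $|1+\zeta|\le\delta$, the last two terms of (H.2) have non-negative real parts. Elsewhere in the disc, $\operatorname{Re}(1+\zeta)\ge|1+\zeta|^2/2\ge\delta^2/2$. The real part of their sum is then at least $a_T^2(\delta^2/\eta-2L)$, which is non-negative for small $\eta$. Thus (H.2) has real part at least $\omega b_T>0$ on the whole disc.

Lemma 3 now applies. Since $a_\pi=\sigma$, formula (12) makes $\mathcal I(1)$ at least $2\sigma$, up to an arbitrarily small error. Letting $\sigma\to1$ completes the proof. ∎

## Appendix I. Proof for Proposition 3

Choose $\psi\in C^1$, supported inside $(\pi,2\pi)$, with

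$$
0\le\psi(\pi+t)\le(\sin t-c_*)_+\qquad(0\le t\le\pi)
$$

and uniformly close to this upper bound. The bound has integral one. Hence $m=\sigma\int\psi<1$ can be made arbitrarily close to one. Use (15) and (H.1) with $\Theta=\{\pi,3\pi\}$. At both values of $T$ we have $a_T=d=0$. Also $\operatorname{Im}G_0(j\omega)\ne0$, because $\sin\omega t$ has one sign on $(\pi,2\pi)$.

For $T=3\pi$, we have $b_T=(1-m)/6>0$ and $f_T\ge b_T\sin\omega t$. The polynomial $Q=1+((1+\gamma)m-\gamma)\zeta$ has no zero in the closed disc.

For $T=\pi$, we have $b_T=(1+m)/2$ and

$$
f_T(t)=b_T\sin t-\sigma\psi(\pi+t)\ge(b_T-1+c_*)\sin t .
$$

The coefficient is positive for $m$ near one. The polynomial $Q=1-\gamma\zeta+(1+\gamma)m\zeta^2$ has no zero in the closed disc, since $|\gamma|+(1+\gamma)m<1$ for $\gamma\le0$.

In both cases $(1-\zeta)D_T=\omega b_TQ$, so Lemma 3 applies. As $\sigma\to1$ and the approximations are refined, the errors at $\omega=1$ satisfy $e_{bl}\to\sin t$ and $e\to\min(\sin t,c_*)$ uniformly on $[0,\pi]$. ∎

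## References

[1] J. C. Clegg, A nonlinear integrator for servomechanisms, *Transactions of the AIEE, Part II* 77 (1958).

[2] I. Horowitz, P. Rosenbaum, Non-linear design for cost of feedback reduction in systems with large parameter uncertainty, *International Journal of Control* 21 (1975).

[3] N. Saikumar, R. K. Sinha, S. H. HosseinNia, "Constant in gain Lead in phase" element: application in precision motion control, *IEEE/ASME Transactions on Mechatronics* 24 (2019).

[4] L. Zaccarian, D. Nešić, A. R. Teel, First order reset elements and the Clegg integrator revisited, *American Control Conference*, 2005.

[5] Y. Guo, Y. Wang, L. Xie, Frequency-domain properties of reset systems with application in hard-disk-drive systems, *IEEE Transactions on Control Systems Technology* 17 (2009).

[6] N. Saikumar, K. Heinen, S. H. HosseinNia, Loop-shaping for reset control systems: a higher-order sinusoidal-input describing functions approach, arXiv:2008.10908.

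[7] X. Zhang, M. B. Kaczmarek, S. H. HosseinNia, Frequency response analysis for reset control systems: application to predict precision of motion systems, arXiv:2206.00523.

[8] R. N. Buitenhuis et al., Frequency-domain modelling of reset control systems using an impulsive description, arXiv:2009.13341.

[9] X. Zhang, S. H. HosseinNia, Higher-order sinusoidal input describing functions for open-loop and closed-loop reset control with application to mechatronics systems, arXiv:2412.13086.

[10] O. Beker, C. V. Hollot, Y. Chait, Forced oscillations in reset control systems, *IEEE Conference on Decision and Control*, 2000.

[11] A. A. Dastjerdi, A. Astolfi, N. Saikumar, N. Karbasizadeh, D. Valério, S. H. HosseinNia, Closed-loop frequency analysis of reset control systems, arXiv:2001.10487.

[12] X. Zhang, S. H. HosseinNia, Enhancing the reliability of closed-loop describing function analysis for reset control applied to precision motion systems, arXiv:2412.00502.

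[13] M. A. Aizerman, F. R. Gantmakher, On the stability of periodic motions, *Journal of Applied Mathematics and Mechanics* 22 (1958).

[14] H. K. Khalil, *Nonlinear Systems*, 3rd ed., Prentice Hall, 2002.
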